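# Plateaus that no descent direction can remove in neural-network learning near singularities

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural gradient and negative curvature have both been proposed as cures for the plateaus caused by overlapping hidden nodes. We prove that no choice of descent direction is a cure. For a random teacher with one input, $H$ erf nodes and weights of order one, there is a plateau whose crossing takes $H^{\Theta(H)}$ line searches. This holds even if the learner knows the teacher, and even if the error may rise by a factor $H^{cH}$. The plateau contains no stationary point: natural-gradient flow crosses it at a uniform rate, and undamped Gauss-Newton, which gives up descent, converges from it quadratically. Moreover, a descent method that reads its residuals to $cH\log H$ digits meets such a plateau from *any* initial point, or else fails to find the teacher. With $d$ inputs and thresholds, a large number $H$ of tanh nodes within distance $h\to0$ of an overlap produce a plateau of length $h^{-\Theta(H^{1/(d+1)})}$, even for curved searches of any fixed degree.

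## 1 Introduction

Take a $d$-$H$-1 multilayer perceptron (MLP) with a linear output,

$$f(\boldsymbol\theta;\mathbf x)=\sum_{j=1}^H p_j\,\phi(\mathbf x_+^T\mathbf v_j),\qquad \boldsymbol\theta=(\mathbf p,\mathbf v)\in\mathbb R^n, \tag{1}$$

where $\mathbf x_+=(1,\mathbf x)$ if the hidden nodes have thresholds, and $\mathbf x_+=\mathbf x$ otherwise. The target $f^*$ comes from a teacher $\boldsymbol\theta^*$ of the same size. With residual $r=f-f^*$ and its Jacobian $\mathbf J$,

$$E=\tfrac12\|r\|^2,\qquad \nabla E=\mathbf J^Tr,\qquad \nabla^2E=\mathbf J^T\mathbf J+\mathbf S. \tag{2}$$

Here $\mathbf S$ collects the second derivatives of $r$, and the norm is that of $L^2(\mu)$, with $\mu$ the uniform law on $[-1,1]^d$. A *copy* of the teacher is obtained by permuting its nodes and, for odd $\phi$, negating pairs $(p_j,\mathbf v_j)$. For the teachers below, the copies are the only zeros of $E$ (see [2] for tanh; for erf and exp, use the independence of exponentials).

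When hidden nodes overlap, $\mathbf J$ loses rank, and gradient learning stalls nearby [3, 4]. Two remedies change the search direction. One is natural gradient: Inoue, Park & Okada [5] found, for two nodes and a small learning rate, that it has no plateau however strongly the teacher's nodes are correlated. The other is due to Mizutani & Dreyfus [1], who showed that overlaps tend to make $\nabla^2E$ indefinite. They removed the plateaus of several small problems by one or two descending line searches. Later work has developed this strategy [6] and the classification of stationary points at overlaps [7, 8].

Behind both remedies lies one question: *can plateaus always be removed by choosing descent directions well enough?* To cover all choices at once, we count the pieces of the learning path.

**Definition**: A *path of degree $k$* is a continuous curve made of successive *steps*, each a polynomial map $[0,1]\to\mathbb R^n$ of degree at most $k$. The endpoints of the steps are the *iterates*, and $r_{\rm best}$ is the least $\|r\|$ over the iterates so far. The path is a *$\Lambda$-descent path* if $\|r\|\le\Lambda r_{\rm best}$ throughout each step, with $r_{\rm best}$ taken at the start of that step. A *plateau of length $N$* is a run of $N$ consecutive steps that fails to halve $r_{\rm best}^2$.

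The case $\Lambda=k=1$ already contains every method that searches along a line and stops at or before the first local minimum. The direction may be that of the gradient, the natural gradient, Newton's method or negative curvature. Degree $k=2$ allows the curves used in [9] and in geodesic acceleration [10].

The answer to the question is negative for *typical* teachers, even with a huge $\Lambda$. We show that:

- a plateau exists that no $\Lambda$-descent path can cross quickly (Theorem 2);
- no learner with relative precision $1/\Lambda$ can descend around it, wherever it starts (Theorem 3);
- undamped Gauss-Newton crosses it in one step (Theorem 1).

The plateau has length $H^{\Theta(H)}$ for one input and weights of order one (Theorem 4). It has length $h^{-\Theta(H^{1/(d+1)})}$ at distance $h$ from an $H$-fold overlap with $d$ inputs (Theorem 5).

Exponential lower bounds are known for gradient descent, on a designed function [11] and on deep linear chains [12], but they concern that one algorithm. Statistical-query bounds [13] need a growing input dimension. The idea of counting the segments of a descent path is due to Jarre [14], who obtained an exponential bound for a specially built quartic polynomial. Thin curved valleys are a familiar picture in nonlinear least squares [10]. For colliding nodes in one variable, Akinshin, Goldman & Yomdin [15] proved that the sets of small error lie close to the varieties on which low moments are constant. We use the same varieties. Our main new ingredient is a proof that they bend in *every* direction (Lemmas 3 and 4).

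## 2 Plateaus induced by a curved valley

Write $\mathbf v_j=\mathbf v^\circ+h\,u_j$, where $\mathbf v^\circ$ and $h$ are fixed, and use the coordinates $z=(p_j,u_j)_{j\le H}$. This affine change preserves the degree of a path and the Gauss-Newton iterates. The symmetries that produce copies are isometries in $z$. The teacher $z^*$ is drawn uniformly from $[1,2]^n$.

### 2.1 The valley of equal moments

In each of our models, Taylor expansion gives

$$f(z)=\sum_{l=0}^{2K}\lambda^l\,T_lM_l(z)+\lambda^{2K}W(z),\qquad M_l(z)=\sum_{j=1}^Hp_j\psi_l(u_j). \tag{3}$$

Here $0<\lambda<1$, each $\psi_l$ is a vector of monomials, and $T_l$ is a linear map into $L^2(\mu)$. We write $M_{\le l}=(M_0,\dots,M_l)$, and primes denote derivatives. Low moments weigh far more than high ones, so $E$ has a thin valley along which they are constant.

**Example**: For two exponentials, fixing $M_0,M_1,M_2$ fixes $\zeta(1-\zeta)(u_1-u_2)^2$, where $\zeta=p_1/(p_1+p_2)$. If this constant is zero, the valley contains the straight $\zeta$-line used in [1]. If the teacher is slightly off the singularity, the valley is curved.

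Fix integers $k\ge1$ and $0\le L<K$, and a number $B\ge n$. Let $U$ be the ball of radius $1/B$ about $z^*$. We call $z^*$ *regular* if the following hold.

**(A1)** The map $T=(T_0,\dots,T_{2K})$ satisfies $|y|/B\le\|Ty\|\le B|y|$. On $U$, the maps $M_{\le2K}$ and $W$ and their first two derivatives are bounded by $B$.

**(A2)** On $U$, $M_{\le K}'$ has a left inverse and $M_{<K}'$ has a right inverse, both of norm at most $B$. The map $M_{<K}$ has fewer than $n$ components, and $|u_i^*-u_j^*|>2/B$ for $i\ne j$.

**(A3)** A step of degree at most $k$ inside $U$, along which $M_{\le L}$ stays within $\delta$ of its initial value, has diameter at most $B\delta^{1/(2k)}$.

Condition (A3) is the essential one. We verify all three in Secs. 2.2 and 2.3, and first derive their consequences. Put

$$\Lambda=\lambda^{-(K-L)/4},\qquad \varepsilon=\Lambda^2\lambda^K,\qquad \rho=B^{-C_0},\qquad\text{and assume }\ \Lambda\ge B^{C_1}. \tag{4}$$

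We write $X\lesssim Y$ for $X\le B^CY$, with $C$ depending only on $k$. The constant $C_0$ is chosen large compared with these exponents, and $C_1$ large compared with $C_0$. Note that $\lambda^K\le\Lambda^{-4}$. From (A1),

$$|M_{\le L}(z)-M_{\le L}(z^*)|\lesssim\lambda^{-L}\big(\|f(z)-f(z^*)\|+\lambda^{2K}\big)\qquad(z\in U). \tag{5}$$

We also need a chart for the valley. Let $\Pi$ project orthogonally onto the nonzero space $\ker M_{<K}'(z^*)$, and set

$$\Phi(z)=\big(M_{<K}(z),\ \Pi(z-z^*)\big). \tag{6}$$

Both $\Phi'(z^*)^{-1}$ and $\Phi''$ have norm $\lesssim1$, and $n\le B$. The inverse function theorem therefore gives radii $\rho_1\le\rho_0\le1/B$, each a fixed power of $1/B$, with the following properties. On the $\rho_0$-ball about $z^*$, the map $\Phi$ is a diffeomorphism and $|\det\Phi'|$ varies by a factor of at most 2. The image of this ball contains the $\rho_1$-ball about $\Phi(z^*)$.

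**Lemma 1**: *Let $z^*$ be regular and $|z-z^*|\le3\rho$. Then $\lambda^K|w|\lesssim\|\mathbf J(z)w\|$ for all $w$, and*

$$r(z)=\mathbf J(z)(z-z^*+b)+e,\qquad |b|\lesssim|z-z^*|^2,\quad \|e\|\lesssim\lambda^K|z-z^*|^2. \tag{7}$$

*In particular, $\lambda^K|z-z^*|\lesssim\|r(z)\|$.*

**Proof:** By (A1) and (A2), $\|\mathbf Jw\|\ge(B^{-2}\lambda^K-B\lambda^{2K})|w|$, which is the first claim. Taylor's formula at $z$, applied to each term of Eq.(3), gives

$$r(z)-\mathbf J(z)(z-z^*)=\sum_{l<K}\lambda^lT_ly_l+e_0,$$

with $|y|\lesssim|z-z^*|^2$ and $\|e_0\|\lesssim\lambda^K|z-z^*|^2$. Use the right inverse to solve $M_{<K}'(z)b=y$. Then $\mathbf Jb$ differs from the sum by a term of norm $\lesssim\lambda^K|b|$, which proves Eq.(7). The last claim follows because $\rho$ is small. □

The first theorem shows that the valley holds no trap.

**Theorem 1**: *Let $z^*$ be regular, $|z_0-z^*|\le3\rho$, and $\Delta=-(\mathbf J^T\mathbf J)^{-1}\nabla E$. Starting from $z_0$:*

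**(a)** *the Gauss-Newton iterates $z_{i+1}=z_i+\Delta(z_i)$ satisfy $|z_1-z^*|<\rho/2$ and $|z_i-z^*|\le2^{-2^i}$;*

**(b)** *the natural-gradient flow $\dot z=\Delta(z)$ converges to $z^*$, with $E(t)\le e^{-t}E(0)$;*

**(c)** *for a suitable fixed $\eta$, the steps $\eta\Delta$ form a monotone path of degree 1 that halves $E$ every $\lesssim\lambda^{-K}$ steps.*

**Proof:** Lemma 1 gives $|z+\Delta-z^*|\lesssim|z-z^*|^2$. This proves (a), and it shows that the flow and the damped steps move towards $z^*$. The vector $-\mathbf J\Delta$ is the projection of $r$ onto the range of $\mathbf J$, so $\|r+\mathbf J\Delta\|\le\|e\|\le\|r\|/2$. Hence $\langle r,\mathbf J\Delta\rangle\le-\frac34\|r\|^2$, which proves (b).

For (c), note that $|\Delta|^2\lesssim\lambda^{-K}\|r\|$ and $\|f''\|\lesssim1$. Take $\eta=B^{-C}\lambda^K$ with $C$ large. For $0\le t\le\eta$, both $r(z+t\Delta)$ and $\mathbf J(z+t\Delta)\Delta$ stay within $\|r(z)\|/10$ of their values at $t=0$. The derivative of $E$ along the step is then at most $-\frac12\|r(z)\|^2$, so each step multiplies $E$ by at most $1-\eta$. □

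**Theorem 2** (no escape): *Let $z^*$ be regular. Suppose that a $\Lambda$-descent path of degree $k$ has an iterate $z_0$ with $\|r(z_0)\|\le2\varepsilon$ and $|z_0-z^*|\ge\rho$, and later comes within $\rho/2$ of $z^*$. Then in between it has a plateau of length at least $\Lambda^{1/(3k)}$. The same holds for each copy of $z^*$.*

*Moreover, the points with $\|r\|<\varepsilon$ and $\rho<|z-z^*|<3\rho$, to which Theorem 1 also applies, form a nonempty open set.*

**Proof:** After $z_0$ we have $\|r\|\le2\Lambda^3\lambda^K$. Some portion of the path crosses the shell $\rho/2\le|z-z^*|\le\rho$ without leaving it. On this portion, Eq.(5) and $\lambda^{K-L}=\Lambda^{-4}$ show that $M_{\le L}$ varies by $\lesssim1/\Lambda$.

A piece of a step is again a step of degree at most $k$. By (A3), each piece in the portion has diameter $\lesssim\Lambda^{-1/(2k)}$. The portion therefore contains $\gtrsim\rho\Lambda^{1/(2k)}$ consecutive whole steps.

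In the shell, Lemma 1 gives $\|r\|\ge\lambda^K/\Lambda$. During these steps, therefore,

$$\lambda^K/\Lambda^2\le r_{\rm best}\le2\Lambda^2\lambda^K.$$

So $r_{\rm best}^2$ is halved at most $\log_2(4\Lambda^8)$ times. For large $C_1$, some run of at least $\Lambda^{1/(3k)}$ steps does not halve it. Copies are handled by symmetry.

Finally, the chart (6) gives a curve from $z^*$ that passes distance $2\rho$ and on which $M_{<K}$ is constant. On this curve $\|r\|\lesssim\lambda^K$, so $\|r\|<\varepsilon$. □

Theorem 2 allows the learner to know the teacher. Such a learner could avoid entering the valley: it could start with $\mathbf p=\mathbf 0$, move $\mathbf v$ to $\mathbf v^*$, and then move $\mathbf p$ to $\mathbf p^*$. A bound for arbitrary initial points must therefore limit what is known in advance.

A *$\Lambda$-learner* knows the model and the law of $z^*$, may randomize, and has unlimited computing power. It chooses its initial point freely. Before each step it receives a function $\hat f$ with

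$$\|\hat f-f^*\|\le r_{\rm best}/\Lambda. \tag{8}$$

Thus it sees the whole residual to relative precision $1/\Lambda$, and can form gradients, Hessians and higher derivatives from it.

**Theorem 3** (no avoidance): *The functions $\hat f$ can be chosen subject to Eq.(8) so that, for every $\Lambda$-learner, the following event has probability at most $1/B$: the teacher is regular, and the learner follows a $\Lambda$-descent path of degree $k$ that converges to a copy of $z^*$ with no plateau of length at least $\Lambda^{1/(3k)}$.*

**Proof:** For an irregular teacher, always supply $f^*$. For a regular one, put $g=\sum_{l<K}\lambda^lT_lM_l(z^*)$. Then $\|g-f^*\|\lesssim\lambda^K$, so $\|g-f^*\|\le\varepsilon/(2\Lambda)$. Supply $g$ until the first iterate $\bar z$ with $\|f(\bar z)-g\|\le\varepsilon$, and supply $f^*$ from then on. Before $\bar z$ we have $r_{\rm best}\ge\varepsilon/2$, so Eq.(8) holds.

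If the path converges to a copy, then $\bar z$ exists and $\|r(\bar z)\|\le2\varepsilon$. By Theorem 2 there is a long plateau, unless $\bar z$ is already within $\rho$ of a copy. Fix the learner's random choices, and let $\mathcal A$ be the set of regular teachers for which $\bar z$ exists and is this close. We bound the volume of $\mathcal A$.

The point $\bar z$ depends on the teacher only through $y=M_{<K}(z^*)$. Suppose that the fibre $M_{<K}^{-1}(y)$ meets $\mathcal A$, say at $z_y$. Every other point of $\mathcal A$ in this fibre is within $2\rho$ of a copy of $z_y$. That copy has positive output weights, so it is a permutation of $z_y$.

Where $M_{<K}'$ is onto, the coarea formula splits Lebesgue measure into permutation-invariant measures $\sigma_y$ on the fibres. In the chart (6) at $z_y$, the density of $\sigma_y$ is $|\det\Phi'|^{-1}$. The fibre has dimension at least one, so

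$$\sigma_y\{|z-z_y|\le2\rho\}\le(4\rho/\rho_1)\,\sigma_y\{|z-z_y|\le\rho_0\}.$$

By (A2), the $\rho_0$-balls about the permutations of $z_y$ are disjoint. They lie in the cube $[1-1/B,\,2+1/B]^n$, whose volume is at most $e^2$. Summing over permutations and integrating over $y$ gives ${\rm vol}(\mathcal A)\le4e^2\rho/\rho_1\le1/B$. □

**Remark:** Limited precision alone causes no delay. A learner that may jump to a nearly best fit of $\hat f$ divides $r_{\rm best}$ by at least $\Lambda/3$ at every step.

### 2.2 Case 1: One input and many hidden nodes

Here $f=\sum_jp_j\phi(hu_jx)$ has no thresholds, as in Examples 1 and 2 of [1]. We take $k=1$ and let $H\to\infty$. In Eq.(3) we have $\psi_l(u)=u^{e_l}$ and $T_l=\tau_lx^{e_l}$, as follows (for tanh, we first divide $f$ by $h$).

| $\phi$ | $h$ | $\lambda$ | $e_l$ | $\tau_l$ |
|---|---|---|---|---|
| erf | $1$ | $1/H$ | $2l+1$ | $2(-H)^l/\big(\sqrt\pi\,l!\,(2l+1)\big)$ |
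| exp | $1$ | $1/H$ | $l$ | $H^l/l!$ |
| tanh | $\le h_0$ | $h^2$ | $2l+1$ | $2(-1)^l(2/\pi)^{2l+2}\sum_{i\ge0}(2i+1)^{-2l-2}$ |

The number $h_0\le1/6$ is a small absolute constant. For erf and exp there is no small parameter, since many random nodes in an interval are automatically close to overlapping. Set

$$K=2H-1,\qquad R=\lfloor H/5\rfloor,\qquad L=K-R.$$

In this subsection, $C$ denotes an absolute constant that may change from line to line. We also allow $\mu$ to be uniform on $m\ge32H$ equally spaced data from $-1$ to $1$.

We start with a standard type of bound for confluent Vandermonde matrices (cf. [15]).

**Lemma 2**: *With probability tending to one, the teacher's nodes satisfy*

$$\Big|\sum_j\sum_{i<m_j}b_{ji}\,\psi_{\le l}^{(i)}(u_j)\Big|\ge C^{-H}\max|b_{ji}|$$

*for all real $b_{ji}$, all $l\le K$, and all $m_j\in\{0,1,2,3\}$ with $\sum_jm_j\le l+1$.*

**Proof:** We have $\int_1^2|u-u'|^{-1/2}du'<3$ for each $u$. By Markov's inequality, $\prod_{a\ne j}|u_a-u_j|\ge100^{-H}$ for all $j$, except with probability $H(3/10)^H$. Every subproduct obeys the same bound, since each factor is at most 1.

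Write $\psi_l=\psi_0y^l$, where $y=u$ or $y=u^2$. For fixed $j$ and $i<m_j$, consider

$$\psi_0\,(y-y_j)^i\prod_{a\ne j}(y-y_a)^{m_a}.$$

These functions are combinations of $\psi_0,\dots,\psi_l$ with coefficients at most $C^H$, and they have a zero of order $m_a$ at each $u_a$ with $a\ne j$. Their derivatives of order less than $m_j$ at $u_j$ form a triangular matrix of size at most 3. Its entries are at most $C^H$ in modulus, and its diagonal entries at least $100^{-3H}$. Inverting it gives combinations, with coefficients at most $C^H$, that pick out each $b_{ji}$. □

The next lemma rests on one observation. After a rescaling, the tangent space of the valley does not depend on the output weights, whereas its curvature is linear in their reciprocals.

**Lemma 3**: *Write $M=M_{\le L}$. With probability tending to one, every unit vector $w$ satisfies*

$$|M'(z^*)w|+|M''(z^*)[w,w]|\ge C^{-H}. \tag{9}$$

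**Proof:** Condition on nodes that satisfy Lemma 2, and write $\psi=\psi_{\le L}$. For $w=(\alpha_j,\omega_j)_j$, put $\eta_j=p_j\omega_j$, $\xi=(\alpha_j,\eta_j)_j$ and $c_j=1/p_j$. Then

$$M'w=A\xi:=\sum_j\big[\alpha_j\psi(u_j)+\eta_j\psi'(u_j)\big],$$

$$M''[w,w]=Q(\xi):=\sum_jc_j\big[\eta_j^2\psi''(u_j)+2\alpha_j\eta_j\psi'(u_j)\big].$$

By Lemma 2 with $l=K$ and all $m_j=2$, the matrix $A$ consists of $2H-R$ rows of a square matrix whose inverse has norm at most $C^H$. Hence $V=\ker A$ has dimension $R$, and ${\rm dist}(\xi,V)\le C^H|A\xi|$. The space $V$ does not depend on $\mathbf p$.

Fix a unit vector $\xi\in V$. Let $I$ index the $2R$ largest of the $|\eta_j|$, and let $\tau$ be the least of these. Setting $\eta_j=0$ outside $I$ gives a vector $\tilde\xi$ with $|\xi-\tilde\xi|\le\sqrt H\,\tau$, and so $|A\tilde\xi|\le C^H\tau$. Since $H+2R\le L+1$, Lemma 2 yields $|\tilde\xi|\le C^H\tau$. Therefore $\tau\ge C^{-H}$.

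Since $6R\le L+1$, Lemma 2 also applies with $m_j=3$ on $I$ and $m_j=0$ elsewhere. It shows that changing $(c_j)_{j\in I}$ by a vector $b$ changes $Q(\xi)$ by at least $C^{-H}\max|b_j|$. The $c_j$ are independent and have density at most 4. Consequently

$$\Pr\{|Q(\xi)|\le t\}\le(C^Ht)^{2R}\qquad(t>0).$$

For $\kappa<1$, the unit sphere of $V$ has a $\kappa$-net of at most $(3/\kappa)^R$ points, and $Q$ is $C^H$-Lipschitz on the unit ball. Thus

$$\Pr\Big\{\min_{\xi\in V,\,|\xi|=1}|Q(\xi)|\le\kappa\Big\}\le(3/\kappa)^R(C^H\kappa)^{2R}.$$

The right side equals $2^{-R}$ for $\kappa=C^{-2H}/6$. Outside this event, a unit vector $\xi$ either has $|A\xi|\ge C^{-H}$ (with a larger $C$), or is so close to $V$ that $|Q(\xi)|\ge\kappa/2$. Since $|w|\le|\xi|\le2|w|$, Eq.(9) follows. □

**Theorem 4**: *In Case 1, the teacher is regular with $B=C^H$, with probability tending to one, and Eq.(4) holds for large $H$. Hence Theorems 1–3 apply.*

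*For erf and exp, $\Lambda=H^{\lfloor H/5\rfloor/4}$ and the plateau has length at least $H^{H/70}$, while $H^{3H}$ steps suffice to halve $E$ in Theorem 1(c). For tanh, the plateau has length at least $h^{-H/35}$.*

**Proof:** *(A1).* For $l\le2K$ we have $C^{-H}\le|\tau_l|\le C^H$. The series for $W$ and its first two derivatives are bounded termwise by $C^H$, as are $M_{\le2K}$ and its first three derivatives.

It remains to bound the coefficients of a polynomial $P$ of degree less than $8H$ by $C^H\|P\|$. The set where $|P|\le\sqrt2\|P\|$ has $\mu$-mass at least $1/2$. An interval of radius $1/(100H)$ has mass less than $1/(16H)$. So this set contains $8H$ points at mutual distance at least $1/(100H)$. In Lagrange's formula at these points, the $i$th denominator is at least $(i-1)!\,(8H-i)!/(100H)^{8H-1}\ge C^{-H}$. This gives the bound.

*(A2).* Lemma 2 gives the separation of the nodes, and shows that the square matrix $M_{\le K}'(z^*)$ has an inverse of norm at most $C^H$. Such a bound persists on $U$ if $B=C^H$ is large enough. Finally, $M_{<K}'$ is this matrix with one row deleted.

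*(A3).* Eq.(9) also persists on $U$, with a lower bound $\kappa\ge C^{-H}$. Let a segment in $U$ have unit direction $w$ and length $s\le2/B$. Expand $M$ at its initial point, and evaluate at its midpoint and its end. This gives

$$\kappa s^2\le s|M'w|+s^2|M''[w,w]|\le C\delta+C^Hs^3.$$

For $B$ large, the last term is at most $\kappa s^2/2$. Hence $s\le B\sqrt\delta$.

Finally, $\Lambda=\lambda^{-R/4}$ exceeds $B^{C_1}$ once $\lambda$ is below an absolute constant. The stated lengths follow from $\Lambda^{1/3}=\lambda^{-R/12}$ and from Theorem 1(c). □

### 2.3 Case 2: Several inputs, thresholds and curved steps

Now let $d$ and $k$ be arbitrary, and let the nodes be tanh with thresholds. Fix $\mathbf v^\circ$ with nonzero input weights, and let $\lambda=h\to0$. Put $D=d+1$, so that $u_j\in\mathbb R^D$ and $n=(D+1)H$. The vector $\psi_l$ lists the monomials $u^\beta$ of degree $l$. The corresponding columns of $T_l$ are the functions $\mathbf x_+^\beta\,\phi^{(l)}(\mathbf x_+^T\mathbf v^\circ)/\beta!$.

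Let $N_l=\binom{l+D}{D}$. We use the following case of the **Alexander–Hirschowitz theorem** [16]: *for $l\ge5$, the values and first derivatives at $H$ general points of $\mathbb C^D$ impose exactly $\min\{(D+1)H,\,N_l\}$ independent conditions on the polynomials of degree at most $l$.* Here "general" means outside a proper algebraic subset, so almost every real configuration is general.

Let $K$ be the least integer with $N_K\ge n$. Then $K^D<(D+1)!\,H$ and $(K+1)^D\ge H$. For a small constant $\gamma=\gamma(d,k)>0$, put

$$L=K-\lfloor\gamma K\rfloor,\qquad R=n-N_L,\qquad s=kR+1.$$

There are at most $(K+1)^{D-1}$ monomials of each degree $l\le K$, so $R\le\gamma(K+1)^D$. For $\gamma$ small and $H\ge H_0(d,k)$, we therefore have

$$5\le L<K,\qquad D(k+2)\lceil s^{1/D}\rceil\le L,\qquad H+Ds\le N_L. \tag{10}$$

**Lemma 4**: *For almost every $z\in[1,2]^n$, no nonconstant polynomial curve $z(t)$ of degree at most $k$ with $z(0)=z$ satisfies*

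$$M_{\le L}(z(t))-M_{\le L}(z)=O(t^{2k+1}). \tag{11}$$

**Proof:** *Interpolation.* General nodes have two properties, for every index set $I$ of size $s$, with respect to polynomials of degree at most $L$.

- (i) The derivatives of orders $0,\dots,k+1$ at the nodes of $I$ can be prescribed freely.
- (ii) The values at all nodes and the first derivatives at the nodes of $I$ are independent conditions.

Each is a full-rank condition, so one example suffices. For (i), place the nodes of $I$ in a grid with $\lceil s^{1/D}\rceil$ points per side, and use tensor-product Hermite interpolation; Eq.(10) bounds the degree. For (ii), start from (i) and add the other nodes one at a time. While there are fewer than $N_L$ conditions, some nonzero polynomial is annihilated by all of them, and we place the next node off its zero set. Eq.(10) allows all nodes to be added.

Fix general nodes. We show that almost every $\mathbf p$ satisfies the lemma.

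*Reciprocal weights.* Write $\psi=\psi_{\le L}$ and $c_j=1/p_j$. Write the curve as $\big(p_j+\alpha_j(t),\ u_j+c_j\eta_j(t)\big)_j$, and put $\xi(t)=(\alpha_j(t),\eta_j(t))_j=\sum_{l=1}^k\xi_lt^l$. The left side of Eq.(11) is

$$G(t)=\sum_j\Big[\alpha_j(t)\,\psi\big(u_j+c_j\eta_j(t)\big)+\frac{\psi(u_j+c_j\eta_j(t))-\psi(u_j)}{c_j}\Big].$$

This is a polynomial in $c$, $\xi$ and $t$. We now allow complex values, including $c_j=0$. For $c_j=0$, the $j$th term is $\alpha_j(t)\psi(u_j)+\psi'(u_j)\eta_j(t)$, of degree at most $k$ in $t$.

Define $A$ as in Lemma 3, and let $V$ be its complex kernel. By the Alexander–Hirschowitz theorem, $\dim V=R$. If $\xi_q$ is the first nonzero coefficient of $\xi$, then the coefficient of $t^q$ in $G$ is $A\xi_q$. Eq.(11) thus forces $\xi_q\in V$.

Fix $q$ and $\xi_q\in V\setminus\{0\}$. By (ii), there is a set $I$ of size $s$ with $\eta_{q,j}\ne0$ for all $j\in I$. Let $Z$ be the algebraic set of all $(c,\xi_{q+1},\dots,\xi_k)$ for which $G(t)=O(t^{2k+1})$. We claim that

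$$\dim Z\le H-s+(k-q)R. \tag{12}$$

*A linear section of $Z$.* Fix a linear complement $V^c$ of $V$, and impose

$$c_j=0\quad(j\notin I),\qquad \xi_l\in V^c\quad(l>q).$$

These are $H-s+(k-q)R$ linear equations. We show that the origin is their only solution in $Z$.

Suppose that $c_j\ne0$ for some $j\in I$. Let $i$ be the least integer with $iq>k$, so that $2\le i\le k+1$ and $iq\le2k$. Choose a linear form $\ell$ with $\ell(\eta_{q,j})=1$. By (i), there is a polynomial of degree at most $L$ that agrees through order $k+1$ with $\ell(u-u_j)^i$ at $u_j$, and with zero at the other nodes of $I$. Pair its coefficient vector with $G$, and consider the coefficient of $t^{iq}$.

- Nodes outside $I$ contribute nothing, because their terms have degree at most $k$.
- The other nodes of $I$ contribute nothing, because their terms are $O(t^{(k+2)q})$.
- Node $j$ contributes $c_j^{\,i-1}\ne0$.

This contradicts $G=O(t^{2k+1})$, so $c=0$. Then $G=\sum_lt^lA\xi_l$, and hence $\xi_l\in V\cap V^c=\{0\}$ for $l>q$.

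*Counting dimensions.* For $a\ne0$, the substitution $c\mapsto a^qc$, $\xi_l\mapsto a^{l-q}\xi_l$ fixes $\xi_q$ and turns $G(t)$ into $a^{-q}G(at)$. It therefore preserves $Z$, and also each irreducible component of $Z$, because $\mathbb C\setminus\{0\}$ is connected. Letting $a\to0$ shows that every component contains the origin. Each linear equation lowers the local dimension at the origin by at most one. This proves Eq.(12).

Now let $\xi_q$ vary in $V\setminus\{0\}$. The set of all solutions has dimension at most $H-s+kR=H-1$. Its projection to $c\in\mathbb C^H$ lies in a proper algebraic subset. There are finitely many $q$, so almost every real $\mathbf p$ admits no solution. □

**Theorem 5**: *Fix $d$, $k$ and $H\ge H_0(d,k)$, and let $B=\log(1/h)$. As $h\to0$, the teacher is regular with probability tending to one, and Eq.(4) holds. Hence Theorems 1–3 apply.*

*There are constants $c_1,c_2>0$, depending only on $d$ and $k$, such that both $\Lambda$ and the plateau length are at least $h^{-c_1H^{1/(d+1)}}$, while $h^{-c_2H^{1/(d+1)}}$ steps suffice to halve $E$ in Theorem 1(c).*

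**Proof:** It suffices to show that almost every $z^*$ is regular for all large $B$, uniformly in $h<1$.

*(A1).* The upper bounds follow from Taylor's theorem. A nonzero vector in $\ker T$ would give an identity $\sum_{l\le l_0}P_l(\mathbf x)\,\phi^{(l)}(\mathbf x_+^T\mathbf v^\circ)=0$, with polynomials $P_l$ and $P_{l_0}\ne0$. The identity extends to complex $\mathbf x$. On each hyperplane $\mathbf x_+^T\mathbf v^\circ\in i\pi(\mathbb Z+\frac12)$, the factor $\phi^{(l)}$ has a pole of order $l+1$. So $P_{l_0}$ vanishes on infinitely many parallel hyperplanes, which is impossible.

*(A2).* This follows from the Alexander–Hirschowitz theorem, since $N_{K-1}<n\le N_K$ and all $p_j\ne0$.

*(A3).* For a step $z+\sum_{l=1}^kw_lt^l$, put $a=\max_l|w_l|^{1/l}$. The coefficient lists with $a=1$ form a compact set. By Lemma 4 and continuity, there is $\kappa>0$ such that, for $a=1$ and all $z$ near $z^*$, one of the coefficients of $t,\dots,t^{2k}$ in $M_{\le L}(z(t))$ has norm at least $\kappa$.

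For large $B$, a step inside $U$ has $a\le1$. Rescaling $t$ shows that one of these coefficients has norm at least $\kappa a^{2k}$. On the other hand, $M_{\le L}(z(t))$ has degree at most $k(L+1)$, so its nonconstant coefficients are $O(\delta)$. Hence $a=O(\delta^{1/(2k)})$, and the diameter of the step is at most $ka$.

Finally, $\Lambda=h^{-\lfloor\gamma K\rfloor/4}$ exceeds every power of $\log(1/h)$ for small $h$, and $K$ is of order $H^{1/D}$. □

## 3 A plateau at large error in the exponential model

The plateaus of Sec. 2 occur at small values of $E$, and their length is at least a fixed power of $1/E$. The same mechanism can also hold the error at a constant level. We show this for the exponential model of [1], where one node must be freed to fit an additional datum.

Take the equally spaced data of Sec. 2.2, add the input $x_0=-H^2$, and let

$$E=\tfrac12\|f-f^*\|^2+\tfrac12\big(f(x_0)-f^*(x_0)\big)^2.$$

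The quantities $B,K,L,\lambda,\Lambda,\varepsilon$ are those of Case 1.

**Theorem 6**: *Draw $z^\circ$ uniformly from $[1,2]^{2H}$, and obtain $z_0$ by multiplying its output weights by $1+\varepsilon$. With probability tending to one, there is an $H$-node teacher with the following properties. A continuous path inside $\{E\le E(z_0)\}$ joins $z_0$ to a point with $E=0$. But every path of degree 1 from $z_0$ inside this set has $E\ge0.49$ during its first $H^{H/25}$ steps.*

**Proof:** By Theorem 4, we may assume that $z^\circ$ satisfies (A1)–(A3), with $U$ now centred at $z^\circ$. Let $\nu_0=\sum_jp_j^\circ\delta_{u_j^\circ}$, and let $\nu_1$ be its Gauss quadrature rule with $H-1$ nodes. This rule has positive weights, nodes in $[1,2]$, and the same moments as $\nu_0$ through order $2H-3=K-2$.

The teacher consists of the nodes of $\nu_1$ and one more node, with $v=-1$ and $p=e^{-H^2}$. This last node has output 1 at $x_0$, and at most $e^{1-H^2}$ on $[-1,1]$. For a student with all $v_j\ge\frac12$ and $\sum_j|p_j|\le3H$,

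$$E=\tfrac12+\tfrac12\|f-f^*\|^2+o(\lambda^{2K}). \tag{13}$$

Any positive measure on $[1,2]$ with the moments of $\nu_0$ through order $K-2$ gives $\|f-f^*\|\le C^H\lambda^{K-1}\le\varepsilon$. This applies to $z^\circ$. Since $3\le\|f(z^\circ)\|\le CH$ for large $H$, we get $2\varepsilon\le\|f(z_0)-f^*\|\lesssim\varepsilon$.

*The continuous path.* First move straight to $z^\circ$, which is allowed because $E$ is convex in $\mathbf p$. Next follow the $H$-node Gauss rules of $(1-t)\nu_0+t\nu_1$ for $0\le t<1$. They share the low moments of $\nu_0$, so $E\le E(z_0)$ by Eq.(13).

This curve is continuous, bounded and semialgebraic, so it has a limit at $t=1$. The limit has the same first $2H$ moments as $\nu_1$, and hence represents $\nu_1$. It therefore has a zero output weight or two equal nodes; in the latter case, shift the weight of one onto the other. Move the idle node to $v=-1$ and raise its weight to $e^{-H^2}$. The error falls to zero.

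*Paths of degree 1.* While such a path remains in $U$, Eq.(13) gives $E\ge0.49$ and $\|f-f(z^\circ)\|\lesssim\varepsilon$. By Eq.(5), $M_{\le L}$ varies by $\lesssim\Lambda^{-2}$. By (A3), each segment in $U$ then has length $\lesssim1/\Lambda$. Leaving $U$ takes at least $\Lambda/C^H>H^{H/25}$ steps. □

## 4 Summary

Near an overlap of many hidden nodes, the error has a valley that is very thin and bends in every direction. Its shape fixes the length of the plateau, whatever rule selects the descent direction. Negative curvature helps at the stationary points studied in [1], but it cannot remove this plateau. Natural gradient has no plateau here in continuous time, yet every descending discretization of it has one. Undamped Gauss-Newton crosses the same region at once, and by Theorem 2 it must pass through a far larger error to do so.

Our bounds are asymptotic, and their constants have not been optimized. They do not cover methods that test $E$ only at the ends of a step and thereby jump over ridges beyond the tolerance $\Lambda$, or steps that are not polynomial, as in variable projection. Students much wider than their teachers, and weights of order one with several inputs, remain open.
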